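\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\Group}{\textsl{Group}}
\newcommand{\Shift}{\textsl{Shift}}
\newcommand{\Alter}{\textsl{Alter}}

\title{Limits of Conversion Formulas for Minimal Calendar Periods:\\
Leap Days Are Easy, Leap Months Are Hard under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calendar expression defines a time granularity in a few symbols, but reasoning services need its period, preferably the minimal one. Bettini, Mascetti and Wang gave formulas for the periods of Calendar Algebra expressions and left open whether formulas can guarantee minimality. We study this question for \emph{leap expressions}. These are the well-formed expressions that start from one periodic unit and use only grouping, shifting, and the periodic insertion or removal of granules of that unit.

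Our main result is a lower bound. Under the Exponential Time Hypothesis (ETH), the minimal period of a leap expression of size $n$ over the Gregorian month cannot be computed in time $2^{o((\log n/\log\log n)^2)}$. Under this hypothesis, therefore, no efficiently evaluable formulas guarantee minimality. Over the day, the week and the Gregorian year, the minimal period is computable in deterministic polynomial time.

We then locate the boundary in terms of the number $N$ of granules in a minimal period of the unit. For every fixed unit for which $N$ is a prime power there is a randomized polynomial-time algorithm. For every other $N$, except possibly 6 and 10, some unit obeys the lower bound. For all units, a period at most $N$ times the minimal one can be found in polynomial time. When the unit is part of the input, this factor cannot be improved to $N^{1-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$.
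\end{abstract}

\section{Introduction}

The Gregorian leap years are taught as three short rules, and none of the rules mentions that the calendar repeats after 146,097 days. The same holds for the fiscal, academic and banking calendars that organizations define for themselves. People state rules, while a program that stores a calendar or solves constraints over it needs a period. The shorter the period it is given, the less work it has to do.

Bettini, Mascetti and Wang (2007) connect the two views. They convert expressions of the Calendar Algebra of Ning, Wang and Jajodia (2002) into periodic sets. For each operation, a \emph{conversion formula} first supplies a period of the result, and the granules of one period are then listed. This period may be larger than necessary, so their algorithm also minimizes the listed representation. They leave open whether some choice of formulas would make that step unnecessary. The lists can be exponentially longer than the expression, and three questions arise: a) can the minimal period be obtained efficiently from the expression itself, b) if not, how close to it can one get, and c) can a candidate period be confirmed by inspecting a short stretch of the calendar?

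The goal of this paper is to answer these questions for the operations in which leap rules are written. A \emph{leap expression} starts from a \emph{unit}, such as the day or the month. It groups granules, shifts labels, and periodically inserts or removes granules of the unit. The Gregorian year is a leap expression over the day, and so is the non-minimal example of Bettini et al. Our lower bounds apply to any algorithm that sees the whole expression, so they cover any efficiently evaluable system of formulas. We call the number of granules in a minimal period of the unit its \emph{cycle}. The month has cycle 4800.

The answer to a) depends on the unit, as Table~\ref{tab:results} shows. Under ETH, exactly one of the day, the week, the month and the year admits no polynomial-time algorithm, namely the month. The lower bound holds even if parameters are written in unary and months are only inserted, never removed.

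\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|}\hline
Fixed unit & Computing the minimal period\\ \hline
day, week, Gregorian year & deterministic polynomial time\\
any unit whose cycle is a prime power & randomized polynomial time\\
Gregorian month & not in time $2^{o((\log n/\log\log n)^2)}$, under ETH\\
some unit of cycle $N$, for each $N\neq 6,10$ & not in time $2^{o((\log n/\log\log n)^2)}$, under ETH\\
\quad that is not a prime power & \\ \hline
\end{tabular}
\caption{Results for leap expressions of size $n$.}
\label{tab:results}
\end{table}

For b), we compute in polynomial time a period that exceeds the minimal one by a factor of at most the cycle $N$. When the unit is part of the input, a factor $N^{1-\varepsilon}$ is NP-hard to achieve, already for units defined by three operations.

The answer to c) needs no complexity assumption. Over the month we construct expressions of unary size $n$ in which a false period holds at $2^{\Omega((\log n/\log\log n)^2)}$ consecutive granules. Over a fixed unit of prime-power cycle, a false period always fails within polynomially many.

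The technical contribution is a way to make the collapse of a period depend on the values of an arbitrary polynomial modulo the cycle. Combined with known polynomial representations of Boolean formulas, it reduces hardness to a finite pattern in the unit, which we call a \emph{corner}. In the Gregorian calendar, the years 1840, 1940, 2000 and 2100 form one. On the algorithmic side, we show how to compare two leap expressions over units of prime-power cycle without listing their granules.

Section~\ref{sec:leap} defines leap expressions. Section~\ref{sec:lower} presents the lower bounds and Section~\ref{sec:upper} the algorithms. Section~\ref{sec:rel} discusses related work and identifies the tools we borrow, and Section~\ref{sec:conc} lists what remains open. The proofs are in Appendix~\ref{app}.

\section{Leap Expressions and Their Periods}
\label{sec:leap}

We follow the terminology of Bettini et al.\ (2007), specialized to granularities without gaps. The granules of the bottom granularity $\bot$ are indexed by $\Z$, and in the examples $\bot$ is \texttt{day}. We write $[\,\cdot\,]$ for the 0/1 value of a condition, and we count 1 as a prime power.

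\subsection{Periods and Units}

All our granularities are labeled by the integers and cut the time line into non-empty intervals. Such a granularity $G$ is determined by its \emph{end function}, the strictly increasing map $f:\Z\to\Z$ for which
\[
G(i)=\bot(f(i-1)+1)\cup\dots\cup\bot(f(i)).
\]

\begin{definition}
A pair $(N,P)$ of positive integers \emph{holds at} the label $i$ if $f(i+N)=f(i)+P$. It is a \emph{period} of $f$, and of $G$, if it holds at every label. In that case $N$ is a \emph{label distance} and $P$ is a \emph{period length}.
\end{definition}

The integer pairs that satisfy this equation for all $i$ form a subgroup of $\Z^2$ in which $N$ determines $P$. Hence, if $G$ has a period, its periods are the positive multiples of one \emph{minimal period}. We reserve the notation $(N_G,P_G)$ for it.

\begin{definition}
A \emph{unit} is a granularity $U$ of the above kind that has a period. We write $u$ for its end function and call $N_U$ its \emph{cycle}.
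\end{definition}

\begin{example}
The units \texttt{day} and \texttt{week} have cycle 1. The Gregorian \texttt{year} has the period $(400,146097)$, which is minimal because the two numbers are coprime. For \texttt{month}, the entries of the period $(4800,146097)$ have greatest common divisor 3. A shift by 1600 months does not map February to February, so the cycle is 4800.
\end{example}

\subsection{Leap Expressions}

Suppose that every granule of $G$ is a union of granules of $U$. Then $f=u\circ g$ for a strictly increasing $g:\Z\to\Z$, which we call the \emph{index function} of $G$. The index function of $U$ is the identity. Three operations of Calendar Algebra act on index functions as follows:
\[
\begin{array}{lll}
\Group_m(G): & i\mapsto g(mi), & m\ge1;\\[2pt]
\Shift_m(G): & i\mapsto g(i-m), & m\in\Z;\\[2pt]
\Alter^m_{l,k}(U,G): & i\mapsto g(i)+k\,h_{l,m}(i), & 1\le l\le m,\ k\in\Z.
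\end{array}
\]
Here $h_{l,m}(i)=\fl{(i-l)/m}+1$. The last operation, altering-tick, lengthens the $l$-th of every $m$ granules by $k$ granules of $U$.

\begin{definition}
A \emph{leap expression over $U$} is a sequence of these operations applied to $U$, such that all the index functions produced are strictly increasing. Its \emph{size} is its length with parameters in binary. Its \emph{unary size} is its length with parameters in unary.
\end{definition}

Our algorithms assume that their input is well formed in this sense. The leap expressions built in our lower bounds have $k>0$ throughout. They are therefore well formed, and they meet the restriction that Bettini et al.\ place on negative $k$.

An induction on the operations shows that the index function of a leap expression is a \emph{floor sum}
\begin{equation}\label{eq:floor}
g(i)=ai+b+\sum_j k_j\fl{\frac{a_ji+b_j}{m_j}},
\end{equation}
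where the $m_j$ are the parameters $m$ of the altering-tick operations. The coefficients are integers and can be computed in polynomial time. The product $M$ of the $m_j$ is a label distance of $g$, so $MN_U$ is a label distance of $u\circ g$.

\begin{example}
Starting from $\Group_{365}(\texttt{day})$, three altering-tick operations give the index function $365i+\fl{i/4}-\fl{i/100}+\fl{i/400}$ of the Gregorian year. The expression $\Alter^3_{3,1}(\texttt{month},\Group_{12}(\texttt{month}))$ is a leap expression over \texttt{month}. Every third of its granules has a thirteenth month.
\end{example}

\subsection{Complexity Assumptions}

ETH is due to Impagliazzo and Paturi (2001). By the sparsification lemma (Impagliazzo, Paturi, \& Zane, 2001) it takes the following form: for some $\delta>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $\mu$ clauses in time $O(2^{\delta\mu})$. \emph{Randomized ETH} says the same of bounded-error algorithms. We abbreviate
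\[
\Lambda_r(n)=(\log n/\log\log n)^r .
\]

\section{Lower Bounds}
\label{sec:lower}

In this section we first isolate the reason why a period can be shorter than the formulas predict. We then use it to encode Boolean formulas, and finally we exhibit units to which the encoding applies.

\subsection{Regular Offsets}

Cut a cycle of $U$ into $t$ blocks with almost equal numbers of granules. Depending on where the first cut is made, the blocks may or may not have exactly the same duration.

\begin{definition}
Let $t\ge1$. The \emph{deviation} of an offset $y\in\Z$ is the function
\[
e_y(i)=u\bigl(y+\fl{iN_U/t}\bigr)-iP_U/t .
\]
The offset $y$ is \emph{$t$-regular} if $e_y$ is constant.
\end{definition}

We have $e_y(i+t)=e_y(i)$, and regularity depends only on $y$ modulo $N_U$.

\begin{example}\label{ex:thirds}
Let $G=\Group_{1600}(\Shift_{-y}(\texttt{month}))$. If $y$ is the label of March 2000, then $y$ is 3-regular: every granule of $G$ has 48,699 days, and $P_G=48699$. If $y$ is the label of March 1940, then $y$ is not 3-regular and $P_G=146097$ (see Appendix~\ref{app:month}). The two operands of $\Group_{1600}$ have the same minimal period. So a formula that uses only the period of the operand and the parameter of the operation cannot always be minimal.
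\end{example}

This example does not rule out better-informed formulas, since the regular offsets of a fixed unit can be tabulated. The following pattern does, under ETH.

\begin{definition}
An \emph{$r$-corner} of $U$ consists of integers $t\ge1$, $y_0$ and $\alpha_1,\dots,\alpha_r$ such that:
\begin{enumerate}
\item the additive orders of $\alpha_1,\dots,\alpha_r$ modulo $N_U$ are powers of $r$ distinct primes;
\item $y_0$ is not $t$-regular;
\item $y_0+\sum_{a\in A}\alpha_a$ is $t$-regular for every non-empty $A\subseteq\{1,\dots,r\}$.
\end{enumerate}
\end{definition}

\subsection{From Boolean Formulas to Leap Expressions}

Given $t$ and $\nu$, let $\pi_1<\dots<\pi_\nu$ be the first $\nu$ primes that do not divide $t$, and let $M$ be their product. A label $i$ encodes the assignment $x(i)\in\{0,1\}^\nu$ given by $x_v(i)=[i\equiv1\pmod{\pi_v}]$. By the Chinese remainder theorem, every assignment is encoded by some label.

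\begin{prop}\label{pr:gadget}
Let $V$ be a multilinear polynomial in $\nu$ variables with coefficients in $\{0,\dots,N_U-1\}$ and with $s$ non-constant monomials. There is an explicit leap expression over $U$ with $2s+3$ operations, all $k>0$, and parameters of absolute value at most $\max(N_U,t,\pi_\nu^{\deg V})$, whose index function $g$ and end function $f$ satisfy:
\begin{enumerate}
\item $g(i)\equiv V(x(i))+\fl{iN_U/t}\pmod{N_U}$ for all $i$;
\item for some rational $\bar P$ and all integers $i$ and $j$,
\[
f(i+jM)-f(i)=j\bar P+e_y(i+jM)-e_y(i),\qquad\text{where } y=V(x(i));
\]
\item $M$ is a label distance of $f$ if and only if $V(x)$ is $t$-regular for all $x\in\{0,1\}^\nu$.
\end{enumerate}
\end{prop}

The polynomials to which we apply this construction are those of Barrington, Beigel and Rudich (1994), as adapted to 3-CNF formulas by Idziak, Kawa{\l}ek and Krzaczkowski (2022).

\begin{prop}\label{pr:bbr}
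Fix powers $q_1,\dots,q_r>1$ of distinct primes. From a 3-CNF formula $\Phi$ with $\mu\ge2$ clauses one can compute, in time $2^{O(\mu^{1/r}\log\mu)}$, multilinear integer polynomials $F_1,\dots,F_r$ of degree $O(\mu^{1/r})$ such that, for every assignment $x$:
\begin{enumerate}
\item $F_a(x)$ is congruent to 0 or 1 modulo $q_a$, for each $a$;
\item $F_a(x)\equiv0\pmod{q_a}$ for all $a$ if and only if $x$ satisfies $\Phi$.
\end{enumerate}
\end{prop}

For a corner, the offset $y_0+\sum_a\alpha_aF_a(x)$ fails to be regular exactly when $x$ satisfies $\Phi$. This gives the general lower bound.

\begin{theo}\label{th:corner}
Let $U$ be a fixed unit that has an $r$-corner, with $r\ge2$.
\begin{enumerate}
\item Under ETH there is $c>0$ such that no deterministic algorithm computes the minimal period of leap expressions over $U$ of unary size $n$ in time $O(2^{c\Lambda_r(n)})$, even if all $k$ are positive. Under randomized ETH the same holds for bounded-error algorithms.
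\item Unconditionally, there is $c>0$ with the following property. For every large $n$, there are a leap expression over $U$ of unary size at most $n$ and a pair that is not one of its periods but holds at $2^{c\Lambda_r(n)}$ or more consecutive labels.
\end{enumerate}
\end{theo}

\subsection{The Gregorian Month}

\begin{prop}\label{pr:month}
The unit \texttt{month} has a 2-corner in which $t=3$, $y_0$ is the label of March 1940, $\alpha_1=-1200$ and $\alpha_2=1920$.
\end{prop}

\begin{coro}\label{co:month}
Both parts of Theorem~\ref{th:corner} hold for \texttt{month} with $r=2$. In particular, under ETH, no conversion formulas that can be evaluated in time polynomial in the size of the expression return the minimal period of every leap expression over \texttt{month}.
\end{coro}

\subsection{Other Units}

For $N\ge2$ define
\[
U_N=\Alter^N_{2,-1}\bigl(\bot,\Alter^N_{1,1}(\bot,\Group_{30}(\bot))\bigr).
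\]
Its granules have 30 days, except that once in every $N$ granules one of 31 days is followed by one of 29. Its end function is $30y+[y\equiv1\pmod N]$ and its cycle is $N$.

\begin{prop}\label{pr:units}
\leavevmode
\begin{enumerate}
\item If a proper divisor of $N$ has $r\ge2$ distinct prime factors, then $U_N$ has an $r$-corner.
\item If $N$ is a product of two distinct primes and $N\ne6,10$, then some unit of cycle $N$ has a 2-corner.
\end{enumerate}
\end{prop}

Together, the two parts cover every $N$ that is not a prime power, except 6 and 10. There are no exceptions for the \emph{equivalence} problem, which asks whether two expressions have the same end function.

\begin{theo}\label{th:equiv}
Let $N$ have $r\ge2$ distinct prime factors. There are units $U$ and $U'$ of cycle $N$ such that the bounds of Theorem~\ref{th:corner}(1), under the same hypotheses, hold for deciding whether a leap expression over $U$ is equivalent to one over $U'$.
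\end{theo}

\subsection{Approximate Minimality}

The formulas of Bettini et al.\ are designed to stay close to the minimal period. When the user may define the unit, no polynomial-time method can guarantee this unless $\mathrm{P}=\mathrm{NP}$.

\begin{theo}\label{th:gap}
Let $0<\varepsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm, given $N$ in binary and a leap expression over $U_N$ that defines $G$, always returns a period of $G$ of length at most $N^{1-\varepsilon}P_G$.
\end{theo}

\section{Computing Periods Without Listing Granules}
\label{sec:upper}

We now show that the factor in Theorem~\ref{th:gap} is essentially the right one, and that the other lower bounds need a cycle with two distinct prime factors. Parameters are in binary unless stated otherwise.

\subsection{Arbitrary Units}

The first step ignores the unit and minimizes the period of the index function. It is the analogue, for signed sums of floors, of a recent theorem on Ehrhart quasi-polynomials (arXiv:2612.08810). We use it as a tool and prove the form that we need.

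\begin{prop}\label{pr:floor}
The minimal period of a strictly increasing floor sum can be computed in deterministic polynomial time.
\end{prop}

\begin{theo}\label{th:approx}
Let $G$ be defined by a leap expression of size $n$ over a unit $U$.
\begin{enumerate}
\item From the expression and the pair $(N_U,P_U)$ one can compute, in deterministic polynomial time, a period of $G$ of length at most $N_UP_G$.
\item This period is minimal if $U$ has cycle 1 or is the Gregorian \texttt{year}.
\item For each fixed $U$, the minimal period and the end points of its $N_G$ granules can be computed in deterministic time $N_G\cdot n^{O(1)}$.
\end{enumerate}
\end{theo}

Part 3 clarifies the scope of Corollary~\ref{co:month}. Over the month, the minimal representation can still be listed in polynomial time per granule. What is hard is to know its length in advance, which is the task of a conversion formula.

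\begin{example}
Start from $\Group_7(\texttt{day})$. For each of the first $\nu$ primes $p$, add a day to every $p$-th granule, and afterwards undo these $\nu$ operations. Halfway through, the minimal label distance is the product of the primes, since this is the distance between consecutive longest granules. A conversion that lists every subexpression thus needs at least $2^\nu$ steps, even if it minimizes after each operation. Theorem~\ref{th:approx} returns $(1,7)$ in polynomial time.
\end{example}

\subsection{Units of Prime-Power Cycle}

Theorem~\ref{th:approx} leaves at most $N_U$ candidates for the minimal period. When the cycle is a prime power we can test each of them.

\begin{prop}\label{pr:compare}
Fix a prime power $N$. Let $u$ and $u'$ be end functions with label distance $N$, given by their values at $0,\dots,N$. Let $g$ and $g'$ be strictly increasing floor sums.
\begin{enumerate}
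\item Whether $u\circ g=u'\circ g'$ can be decided in randomized polynomial time, with no error when equality holds.
\item There is $C$, depending only on $N$, with the following property. If the denominators in $g$ and $g'$ are at most $n$, where $n\ge2$, and the two functions agree at $n^C$ consecutive integers, then they are equal.
\end{enumerate}
\end{prop}

\begin{theo}\label{th:prime}
Let $U$ be a fixed unit whose cycle is a prime power. The minimal period of a leap expression over $U$ can be computed in bounded-error polynomial time. Moreover, there is $C$ such that, for expressions of unary size $n\ge2$, every pair that holds at $n^C$ consecutive labels is a period.
\end{theo}

Combining these results with those of Section~\ref{sec:lower} gives a classification by cycle.

\begin{coro}
Fix $N\ge1$. Under its stated assumptions, each of the following holds if and only if $N$ is a prime power.
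\begin{enumerate}
\item (Randomized ETH.) For every two units of cycle $N$, equivalence of leap expressions over them is decidable in bounded-error polynomial time.
\item (Randomized ETH, and $N\ne6,10$.) For every unit of cycle $N$, minimal periods of leap expressions are computable in bounded-error polynomial time.
\item ($N\ne6,10$.) For every unit of cycle $N$, the number of consecutive labels at which a pair that is not a period can hold is polynomially bounded in the unary size of the leap expression.
\end{enumerate}
\end{coro}

\section{Related Work}
\label{sec:rel}

The closest work is that of Bettini et al.\ (2007). Their conversion covers more operations than ours, including selection and set operations, and it uses the $O(P^{3/2})$ minimization algorithm of Bettini and Mascetti (2005). Both work on listed granules. Dal Lago, Montanari and Puppis (2003) minimize automata that represent granularities, which is a different measure. Floor functions are a standard description of calendars: Shallit (1994) studies the accuracy of iterated leap rules, and Neri and Schneider (2021) the fast evaluation of such functions. We know of no published lower bound for finding the minimal period of a leap expression.

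The encoding of assignments by residues modulo small primes goes back to Stockmeyer and Meyer (1973). Proposition~\ref{pr:bbr} is not new. It is the construction of Barrington et al.\ (1994), in the form that Idziak et al.\ (2022) use for ETH lower bounds, with a routine lift from primes to prime powers. Idziak et al.\ also obtain a prime-power dichotomy, for the satisfiability of modular circuits. Our lower bounds add the passage from modular polynomials to the collapse of a period, and the corners that make it possible. Their algorithm for prime powers rests on the fact that their circuits compute only conjunctions of bounded arity. That argument is unavailable here, because two altering-tick operations already test a conjunction of any arity.

Our algorithms rest on lattice-point counting in fixed dimension (Barvinok \& Pommersheim, 1999; Barvinok \& Woods, 2003; De Loera, Hemmecke, K\"oppe, \& Weismantel, 2006). With such tools, Woods (2005) tested whether a given number is a period of an Ehrhart quasi-polynomial, and we reuse his sum-of-squares test. He conjectured that the minimum period can be found in polynomial time in fixed dimension. This was recently proved by Fourier analysis and lattice-point counting (arXiv:2612.08810). Proposition~\ref{pr:floor} is of the same kind, and we claim no novelty for it. The bisection of the spectrum in our proof follows Kushilevitz and Mansour (1993). These results concern counting functions such as $g$. They do not cover the composition $u\circ g$, for which Theorem~\ref{th:corner} excludes an analogous algorithm under ETH.

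Finally, the reduction modulo a random polynomial in Proposition~\ref{pr:compare}(1) is standard in identity testing (Agrawal \& Biswas, 2003). The recurrence argument in Proposition~\ref{pr:compare}(2) is in the spirit of Fine and Wilf (1965) and of Sun (2004), who treats sums of periodic maps.

\section{Conclusion and Future Work}
\label{sec:conc}

For leap expressions over the day, the week and the Gregorian year, minimization on listed granules can be replaced by a polynomial-time computation on the expression. Over the Gregorian month it cannot, unless ETH fails. For units given in the input, the best polynomial-time approximation factor is essentially the cycle, unless $\mathrm{P}=\mathrm{NP}$.

Several questions remain. We have not settled the minimal-period problem for the cycles 6 and 10. We classify cycles rather than individual units, and \texttt{year} shows that a unit can be easy although its cycle has two prime factors. For the month our lower bound is quasi-polynomial, and we do not know whether the problem is NP-hard. It is also open whether Theorem~\ref{th:prime} needs randomness. Lastly, our algorithms handle one unit at a time, whereas some lunisolar calendars insert both months and days.

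\appendix
\section{Proofs}
\label{app}

\subsection{Two Tools}

For $k\ge0$ we regard $\binom{z}{k}$ as a polynomial in $z$. It takes integer values on $\Z$.

\begin{lemma}\label{le:lucas}
If $d$ is a power of the prime $p$, then $\binom{z-1}{d-1}\equiv[d\mid z]\pmod p$ for all $z\in\Z$.
\end{lemma}

\noindent\emph{Proof.} The claim is immediate for $1\le z\le d$. Since $p$ divides $\binom dj$ for $0<j<d$, Vandermonde's identity gives $\binom{z-1+d}{d-1}\equiv\binom{z-1}{d-1}\pmod p$ for all $z$. \hfill$\Box$

\medskip
We use two published results. In both, $Q$ is a rational polytope of fixed dimension, given by inequalities.
\begin{itemize}
\item[(A)] The sum of a rational polynomial over the integer points of $Q$ can be computed in time polynomial in the input size and the degree (De Loera et al., 2006, Lemmas 3.1 and 3.3, who credit the case of variable degree to Barvinok).
\item[(B)] The sum of $X^{x_1}$ over the integer points $x$ of $Q$ can be written, in polynomial time, in the form
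\begin{equation}\label{eq:short}
\sum_j\frac{\beta_jX^{a_j}}{\prod_k(1-X^{b_{jk}})},\qquad \beta_j\in\mathbb{Q},\quad a_j\in\Z,\quad b_{jk}\in\Z\setminus\{0\}
\end{equation}
(Barvinok \& Pommersheim, 1999, Theorem 4.4; Barvinok \& Woods, 2003, Theorem 2.6).
\end{itemize}

A \emph{step polynomial} of degree $d$ is a rational linear combination of products of at most $d$ factors $\fl{\lambda(x)}$, where each $\lambda$ is a rational affine function of integer variables. Floor sums have degree 1.

\begin{lemma}\label{le:sum}
Let $W$ be a step polynomial of fixed degree in a fixed number of variables, and let $I$ be a box of integer points.
\begin{enumerate}
\item Given a rational polynomial $R$ and a rational affine $\lambda$, the sum $\sum_{x\in I}W(x)R(x,\fl{\lambda(x)})$ can be computed in time polynomial in the input size and in $\deg R$.
\item For one variable, $\sum_{x\in I}W(x)X^x$ can be put in the form~\eqref{eq:short} in polynomial time.
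\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For a factor $\fl{\lambda'(x)}$ of $W$, choose an integer $c$ with $\lambda'\ge-c$ on $I$. On $I$ the factor equals $\#\{z\in\Z:1-c\le z\le\lambda'(x)\}-c$. Expanding the products writes $W$ on $I$ as a linear combination of polynomially many functions $\#\{z:(x,z)\in Q\}$, where each $Q$ is a polytope of bounded dimension. Now (B) gives the second claim. For the first, write $\lambda=\lambda_0/m$ with $\lambda_0$ integral and $m>0$. Add a coordinate $z'$ with $0\le\lambda_0(x)-mz'\le m-1$, which forces $z'=\fl{\lambda(x)}$, and apply (A). \hfill$\Box$

\subsection{Proof of Proposition~\ref{pr:gadget}}

Write $N=N_U$, and let $c_0$ be the constant term of $V$. Start from
\[
\Group_N\bigl(\Alter^t_{t,1}(U,\Shift_{-c_0}(U))\bigr).
\]
Since $h_{t,t}(i)=\fl{i/t}$, its index function is $Ni+c_0+\fl{iN/t}$. For each non-constant monomial $c\prod_{v\in S}x_v$ of $V$, where $0<c<N$, put $m_S=\prod_{v\in S}\pi_v\ge2$. Apply $\Alter^{m_S}_{1,c}(U,\cdot)$ and then $\Alter^{m_S}_{2,N-c}(U,\cdot)$. The number of operations and their parameters are as claimed.

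\subsubsection{Part 1}

We have $h_{1,m}(i)-h_{2,m}(i)=[i\equiv1\pmod m]$. So the two operations for $S$ add $c\prod_{v\in S}x_v(i)+Nh_{2,m_S}(i)$ to the index function. In total,
\[
g(i)=V(x(i))+\fl{iN/t}+N\,H(i),\qquad H(i)=i+\sum_Sh_{2,m_S}(i).
\]

\subsubsection{Part 2}

Applying $u$ gives $f(i)=e_y(i)+iP_U/t+P_UH(i)$ with $y=V(x(i))$. We have $x(i+M)=x(i)$. Every $m_S$ divides $M$, so $H(i+M)-H(i)$ is a constant $D$. The claim follows with $\bar P=(M/t+D)P_U$.

\subsubsection{Part 3}

If all values of $V$ are regular, Part 2 shows that $(M,\bar P)$ is a period. Conversely, let $M$ be a label distance. Part 2 with $j=t$ shows that $(tM,t\bar P)$ is a period, so the length associated with $M$ is $\bar P$. Take an assignment $x$, a label $i$ that encodes it, and $y=V(x)$. Part 2 gives $e_y(i+jM)=e_y(i)$ for all $j$. Since $M$ is coprime to $t$, the numbers $i+jM$ cover all classes modulo $t$. Hence $e_y$ is constant.

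\subsection{Proof of Proposition~\ref{pr:bbr}}

The formula has at most $3\mu$ variables. The indicator that a given clause is violated is a polynomial of degree at most 3. Let $w(x)$ be the number of violated clauses. Then $\binom{w(x)}{j}$ is the $j$-th elementary symmetric function of these indicators, an integer polynomial of degree at most $3j$.

Let $p_a$ be the prime that divides $q_a$, and let $d_a$ be the least power of $p_a$ greater than $\mu^{1/r}$. Put
\[
T_a(x)=\sum_{j=0}^{d_a-1}(-1)^j\binom{w(x)}{j}=(-1)^{d_a-1}\binom{w(x)-1}{d_a-1}.
\]
Since $(-1)^{d_a-1}\equiv1\pmod{p_a}$, Lemma~\ref{le:lucas} gives $T_a(x)\equiv[d_a\mid w(x)]\pmod{p_a}$.

Let $F_a$ be the multilinear reduction of $(1-T_a)^{\varphi(q_a)}$, where $\varphi$ is Euler's function. If $d_a\mid w(x)$, then $F_a(x)\equiv0\pmod{q_a}$, because $\varphi(q_a)\ge\log_{p_a}q_a$. Otherwise $F_a(x)\equiv1\pmod{q_a}$ by Euler's theorem. The $d_a$ are pairwise coprime and their product exceeds $\mu$. So all of them divide $w(x)$ if and only if $w(x)=0$.

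The degrees are $O(\mu^{1/r})$. Hence there are $2^{O(\mu^{1/r}\log\mu)}$ monomials, and direct expansion takes time of the same order.

\subsection{Proof of Theorem~\ref{th:corner}}

Let $q_a$ be the order of $\alpha_a$ modulo $N_U$. It exceeds 1, because $y_0+\alpha_a$ is regular and $y_0$ is not. Given $\Phi$ with $\mu$ clauses, take the $F_a$ of Proposition~\ref{pr:bbr}. Let $V$ be $y_0+\sum_a\alpha_aF_a$ with its coefficients reduced modulo $N_U$. Then
\[
V(x)\equiv y_0+\sum_{a\in A(x)}\alpha_a\pmod{N_U},\qquad A(x)=\{a:F_a(x)\equiv1\ (\mathrm{mod}\ q_a)\}.
\]
So $V(x)$ is not regular if and only if $x$ satisfies $\Phi$.

Let $G$ be defined by the expression of Proposition~\ref{pr:gadget} for $V$. By Part 3 of that proposition, $\Phi$ is unsatisfiable if and only if $N_G$ divides $M$. We have $\nu\le3\mu$, and hence $\pi_\nu=\mu^{O(1)}$. The unary size of the expression and the time to build it are therefore at most
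\[
n_\mu=2^{C\mu^{1/r}\log\mu}
\]
for a constant $C$. Note that $\Lambda_r(n_\mu)=\Theta(\mu)$, and that $n_\mu=2^{o(\mu)}$ because $r\ge2$.

\subsubsection{Part 1}

An algorithm with running time $O(2^{c\Lambda_r(n)})$ would decide $\Phi$ in time $2^{o(\mu)}+O(2^{cC'\mu})$, where $C'$ does not depend on $c$. For $c<\delta/C'$ this contradicts ETH. The reduction is deterministic, so the randomized statement follows in the same way. It does not matter whether the algorithm returns $N_G$ or $P_G$, since $P_G/N_G=\bar P/M$ is known.

\subsubsection{Part 2}

Given $n$, take the largest $\mu$ with $n_\mu\le n$. Then $\mu=\Omega(\Lambda_r(n))$. Let $\Phi=x_1\wedge\dots\wedge x_\mu$. The offset $V(x(i))$ is regular unless $i\equiv1\pmod M$. By Proposition~\ref{pr:gadget}(2), we have $f(i+M)-f(i)=\bar P$ for $i=2,\dots,M$, and in particular $\bar P$ is a positive integer. The pair $(M,\bar P)$ thus holds at $M-1\ge2^\mu-1$ consecutive labels. It is not a period, because $\Phi$ is satisfiable.

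\subsection{Proof of Proposition~\ref{pr:month}}
\label{app:month}

Let $y$ be the label of March of the year $Y$. Then $u(y)$, $u(y+1600)$ and $u(y+3200)$ are March 31 of $Y$, July 31 of $Y+133$, and November 30 of $Y+266$. The offset $y$ is 3-regular if and only if both gaps between these dates equal $146097/3=48699$.

There are 122 days from March 31 to July 31, and also from July 31 to November 30. Each gap therefore has $133\cdot365+122=48667$ days, plus the leap days in it. So $y$ is regular if and only if each of the ranges $Y+1,\dots,Y+133$ and $Y+134,\dots,Y+266$ contains 32 leap years. When $4\mid Y$, each range contains 33 multiples of 4. The condition is then that each range contains exactly one century year not divisible by 400.

\begin{center}
\begin{tabular}{|c|cl|cl|c|}\hline
$Y$ & First range & Such years & Second range & Such years & Regular\\ \hline
1940 & 1941--2073 & none & 2074--2206 & 2100, 2200 & no\\
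1840 & 1841--1973 & 1900 & 1974--2106 & 2100 & yes\\
2100 & 2101--2233 & 2200 & 2234--2366 & 2300 & yes\\
2000 & 2001--2133 & 2100 & 2134--2266 & 2200 & yes\\ \hline
\end{tabular}
\end{center}

The shift $\alpha_1$ goes back 100 years and $\alpha_2$ goes forward 160 years. The four rows are therefore $y_0$, $y_0+\alpha_1$, $y_0+\alpha_2$ and $y_0+\alpha_1+\alpha_2$. Modulo 4800, the order of $\alpha_1$ is 4 and that of $\alpha_2$ is 5.

\subsection{Proof of Proposition~\ref{pr:units}}

\subsubsection{Part 1}

Let $N=ts$ with $t\ge2$. The deviation for $U_N$ is
\begin{equation}\label{eq:dev}
e_y(i)=30y+[y+is\equiv1\ (\mathrm{mod}\ N)].
\end{equation}
So $y$ is $t$-regular if and only if $y\not\equiv1\pmod s$.

Now let $s$ be the given divisor, with prime factors $p_1,\dots,p_r$. Let $q_a$ be the largest power of $p_a$ that divides $N$. Put $y_0=1$ and $\alpha_a=N/q_a$, which has order $q_a$. The prime $p_a$ divides every $\alpha_b$ with $b\ne a$, and it does not divide $\alpha_a$. Hence no sum over a non-empty subset of the $\alpha_a$ is divisible by $s$, and we have an $r$-corner.

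\subsubsection{Part 2}

Let $N=pq$ with primes $p<q$, and write $\sigma(j)=\fl{jN/t}$. We choose $t$, $y_0$, $\alpha_1$, $\alpha_2$ and three sequences with
\begin{equation}\label{eq:inter}
a_1(j)<a_2(j)<a_3(j)<a_1(j+1),\qquad a_c(j+t)=a_c(j)+N.
\end{equation}
Up to a shift of $j$, they will be the sequences $y+\sigma(j)$ for the three offsets $y$ that must be regular. Call an integer \emph{free} if it occurs in none of them. We also need a free integer $y^*$ of the form $y_0+\sigma(j)$.

\smallskip\noindent\textbf{Odd $N$.}
Take $t=2$, $y_0=p+q$, $\alpha_1=-q$ and $\alpha_2=-p$. The orders are $p$ and $q$, and the three offsets are $0$, $p$ and $q$. Let the sequences be $\sigma(j)$, $\sigma(j)+p$ and $\sigma(j)+q$. The steps of $\sigma$ are at least $(N-1)/2>q$, so \eqref{eq:inter} holds.

The residues that are not free are $0$, $p$, $q$, and these numbers plus $(N-1)/2$. The number $p+q$ is among them only if $p+q=(N-1)/2$. This means $(p-2)(q-2)=5$, that is, $N=21$. For $N\ne21$ take $y^*=y_0$. For $N=21$ take $y^*=y_0+\sigma(1)=20$, which is free.

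\smallskip\noindent\textbf{Even $N$.}
Here $N=2q$ with $q\ge7$. Take $t=3$, $y_0=q+1$, $\alpha_1=-q$ and $\alpha_2=-(q+1)$. The orders are 2 and $q$, and the three offsets are $0$, $1$ and $q$ modulo $N$. Let the sequences be $\sigma(j)$, $\sigma(j)+1$ and $\sigma(j-1)+q$.

One step of $\sigma$ is at most $\lceil2q/3\rceil\le q-2$. Three consecutive steps add up to $2q$, so two add up to at least $q+2$. Hence $a_2(j)<a_3(j)$ and $a_3(j)+1<a_1(j+1)$. This proves \eqref{eq:inter}, and it shows that $y^*=y_0=a_3(1)+1$ is free.

\smallskip\noindent\textbf{The unit.}
Set $u(a_c(j))=2N(3j+c)$, and $u(y)=u(y-1)+2$ for free $y$. A run of free integers has length less than $N$, so $u$ is strictly increasing. All its values are even. Now add 1 to $u(y)$ for all $y\equiv y^*\pmod N$. The function is still strictly increasing, and it has the period $(N,6Nt)$.

Its values are odd on exactly one class modulo $N$. A period of odd length would force half of the values to be odd, which is impossible since $N>2$. A period of even length maps that class to itself. So the cycle is $N$, and $P_U/t=6N$.

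Along each of the three sequences $u$ grows by $6N$ per step, so the three offsets are regular. Along $y_0+\sigma(j)$ it takes both odd and even values, so $y_0$ is not regular.

\subsection{Proof of Theorem~\ref{th:equiv}}

Let $U=U_N$, and let $U'$ have the end function $30y+2[y\equiv1\pmod N]$. Both have cycle $N$. Write $N=q_1\cdots q_r$ as a product of powers of distinct primes. Given $\Phi$, let $V$ be $1+\sum_a(N/q_a)F_a$ with coefficients reduced modulo $N$. Then $V(x)\equiv1\pmod N$ if and only if $x$ satisfies $\Phi$.

Apply the operations of Proposition~\ref{pr:gadget} with $t=1$, once over $U$ and once over $U'$. Both expressions have the same index function $g$, and $g(i)\equiv V(x(i))\pmod N$. Their end functions differ at $i$ exactly when $g(i)\equiv1\pmod N$. So they are equivalent if and only if $\Phi$ is unsatisfiable. The estimates of size and time are those in the proof of Theorem~\ref{th:corner}.

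\subsection{Proof of Theorem~\ref{th:gap}}

Let $\Phi$ be a 3-CNF formula with $\nu$ variables and $\mu$ clauses. Put $s=\mu+1$, and let $M$ be the product of the first $\nu$ odd primes. Let $t$ be the least power of 2 greater than $(sM)^{\lceil1/\varepsilon\rceil}$, and let $N=ts$. Apply Proposition~\ref{pr:gadget} to $U_N$ and to $V=1+w$ with coefficients reduced modulo $N$, where $w$ counts the violated clauses. Since $w$ has degree at most 3, this takes polynomial time.

If $\Phi$ is unsatisfiable, then $1\le w(x)<s$ for all $x$. By \eqref{eq:dev}, all values of $V$ are $t$-regular, so $N_G\le M$. The algorithm then returns a period whose label distance is at most
\[
N^{1-\varepsilon}M=t\cdot sM/N^{\varepsilon}<t.
\]

If $\Phi$ is satisfiable, choose a label $i\equiv0\pmod t$ that encodes a satisfying assignment. For $y=V(x(i))\equiv1\pmod N$, equation~\eqref{eq:dev} gives $e_y(i+jM)-e_y(i)=[t\mid j]-1$. Take $j=N_G$. Then $jM$ is a label distance, and its associated length is $j\bar P$ because $(tM,t\bar P)$ is a period. Proposition~\ref{pr:gadget}(2) now forces $t\mid N_G$. So every period has label distance at least $t$.

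Comparing the returned label distance with $t$ therefore decides $\Phi$.

\subsection{Proof of Proposition~\ref{pr:floor}}

Let $M$ be the product of the denominators in $g$. We may assume $M\ge2$. For an $M$-periodic function $W$ write $\widehat W(\xi)=\sum_{x=0}^{M-1}W(x)e^{-2\pi\mathrm{i}\xi x/M}$.

\subsubsection{Finding a Non-Zero Fourier Coefficient}

Let $W$ be an $M$-periodic floor sum that is not identically zero. We show how to find $\xi$ with $\widehat W(\xi)\ne0$ in polynomial time. Put $C(y)=\sum_{x=0}^{M-1}W(x)W(x+y)$. Then $|C(y)|\le C(0)$, and
\[
S(T):=\sum_{\xi=0}^{T-1}|\widehat W(\xi)|^2=\sum_{y=0}^{M-1}C(y)D_T(y),\qquad D_T(y)=\sum_{\xi=0}^{T-1}\cos\frac{2\pi\xi y}{M}.
\]
In particular $S(0)=0$ and $S(M)=MC(0)>0$.

We claim that $S(T)$ can be computed within $C(0)/8$. Both $C$ and $D_T$ are invariant under $y\mapsto M-y$. The term $y=0$, and the term $y=M/2$ if $M$ is even, are computed exactly by Lemma~\ref{le:sum}. For $0<y<M/2$,
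\[
D_T(y)=\frac12+\frac{\sin(\pi v/M)}{2\sin(\pi y/M)},\qquad v=(2T-1)y-2M\fl{\frac{(2T-1)y}{2M}}\in[0,2M).
\]
Split this range into $O(\log M)$ pieces on which $Y\le y<2Y$. On such a piece put $c=8Y/M$. The number $\theta=\sin(\pi y/M)$ lies in $[c/4,c]$, so
\[
\Bigl|\frac1\theta-\frac1c\sum_{k=0}^{K-1}\Bigl(1-\frac\theta c\Bigr)^k\Bigr|\le M(3/4)^K .
\]
Replace both sines by rational polynomials in $y$ and $v$ that are accurate within some $\eta\le1/M$. Taylor polynomials of degree $O(\log(1/\eta))$, with $\pi$ rounded, suffice. The approximation of $1-\theta/c$ still has absolute value at most 1, so the additional error is at most $2K^2M^2\eta$.

With $K=O(\log M)$ and $\eta=M^{-O(1)}$ we obtain a rational polynomial in $y$ and $v$, of polynomial degree and size, that is within $1/(8M)$ of $D_T(y)$ on the piece. Lemma~\ref{le:sum}(1), applied to $W(x)W(x+y)$, sums it exactly against $C(y)$. The total error is at most $M\cdot C(0)/(8M)$, as claimed.

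Denote the approximations by $\tilde S(T)$, using the exact values at $0$ and $M$. Starting from $[0,M]$, repeatedly halve the interval and keep the half on which $\tilde S$ increases more. After at most $\lceil\log_2M\rceil$ steps we reach $\xi$ with $\tilde S(\xi+1)-\tilde S(\xi)\ge C(0)/2$. Then $|\widehat W(\xi)|^2\ge C(0)/4>0$.

\subsubsection{Finding the Period}

The label distances of $g$ are the positive periods, in the usual sense, of the $M$-periodic function $\Delta(x)=g(x)-g(x-1)$. Let $N_g$ be the least one. We maintain a divisor $L$ of $N_g$, starting from $L=1$.

Put $W(x)=\Delta(x+L)-\Delta(x)$ and compute $\sum_{x=0}^{M-1}W(x)^2$ by Lemma~\ref{le:sum}. If the sum is zero, then $L=N_g$ and we return $(L,g(L)-g(0))$. Otherwise find $\xi$ with
\[
0\ne\widehat W(\xi)=(e^{2\pi\mathrm{i}\xi L/M}-1)\,\widehat\Delta(\xi),
\]
and let $d=M/\gcd(\xi,M)$. The first factor is non-zero, so $d\nmid L$. The second is non-zero, and the same identity with $N_g$ in place of $L$ then gives $d\mid N_g$. Replace $L$ by $\mathrm{lcm}(L,d)$. This at least doubles $L$, so there are at most $\log_2M$ replacements.

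\subsection{Proof of Theorem~\ref{th:approx}}

\subsubsection{Part 1}

Compute the minimal period $(N_g,D_g)$ of the index function by Proposition~\ref{pr:floor}. Since $u$ is injective, a pair $(N',kP_U)$ is a period of $f=u\circ g$ if and only if $(N',kN_U)$ is a period of $g$. So the least period of $G$ whose length is a multiple of $P_U$ is
\[
(N^*,P^*)=\frac{1}{\gcd(N_U,D_g)}\,(N_gN_U,\ D_gP_U).
\]
We return this pair. It equals $j\cdot(N_G,P_G)$, where $j$ is the additive order of $P_G$ modulo $P_U$. The numbers $f(kN_G)=f(0)+kP_G$ for $0\le k<j$ are distinct modulo $P_U$. They are values of $u$, and the values of $u$ occupy only $N_U$ classes modulo $P_U$. Hence $j\le N_U$.

\subsubsection{Part 2}

The case of cycle 1 follows from Part 1. For \texttt{year}, suppose that a prime $p$ divides $j$. Then $p$ divides $P_U=146097=3^3\cdot7\cdot773$, and $P_U/p$ is congruent modulo $P_U$ to a multiple of $P_G$. So $f(0)$ and $f(0)+P_U/p$ are both ends of years. Thus one of 48699, 20871 and 189 is the duration of a whole number of consecutive years. This is impossible, because
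\[
366\cdot133<48699<365\cdot134,\qquad366\cdot57<20871<365\cdot58,\qquad189<365 .
\]

\subsubsection{Part 3}

Evaluate $f$ at $0,\dots,2N^*$, where $N^*\le N_UN_G$. For each $j\le N_U$ that divides both $N^*$ and $P^*$, check whether $(N^*/j,P^*/j)$ holds at $0,\dots,N^*-1$. This decides whether the pair is a period. The largest $j$ that passes gives the minimal one.

\subsection{Proof of Proposition~\ref{pr:compare}}

Let $N$ be a power of the prime $p$, and let $(N,P)$ and $(N,P')$ be periods of $u$ and $u'$. Define
\[
h(i)=Pg(i)-P'g'(i),\qquad\psi(y,y')=\bigl(Nu'(y')-P'y'\bigr)-\bigl(Nu(y)-Py\bigr).
\]
Then $u(g(i))=u'(g'(i))$ if and only if $h(i)=\psi(g(i),g'(i))$. The value $\psi(y,y')$ depends only on $y$ and $y'$ modulo $N$. So the set $\Psi$ of its values has at most $N^2$ elements. For $c\in\Psi$ put
\[
L_c(z)=\prod_{c'\in\Psi\setminus\{c\}}\frac{z-c'}{c-c'},
\]
and define
\begin{align*}
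W_0(i)&=\prod_{c\in\Psi}(h(i)-c),\\
W_1(i)&=1-\sum_{y,y'=0}^{N-1}\binom{g(i)-y-1}{N-1}\binom{g'(i)-y'-1}{N-1}L_{\psi(y,y')}(h(i)).
\end{align*}
These are step polynomials whose degree is bounded by some $d$ that depends only on $N$.

If the two functions agree at $i$, then $W_0(i)=0$. If $W_0(i)=0$, then $L_c(h(i))=[h(i)=c]$. In that case $W_1(i)$ is an integer, and Lemma~\ref{le:lucas} gives
\[
W_1(i)\equiv1-[h(i)=\psi(g(i),g'(i))]\pmod p .
\]
So the two functions agree at $i$ if and only if $W_0(i)=0$ and $W_1(i)\equiv0\pmod p$.

\subsubsection{Part 1}

Let $T$ be $N$ times the product of all denominators in $g$ and $g'$. It is a label distance of both functions, so they are equal if and only if they agree at $0,\dots,T$. Compute $\sum_{i=0}^TW_0(i)^2$ by Lemma~\ref{le:sum}, and reject if it is not zero. It remains to test whether the integer polynomial $A(X)=\sum_{i=0}^TW_1(i)X^i$ vanishes modulo $p$.

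Write $A$ in the form~\eqref{eq:short}. Using $1/(1-X^{-b})=-X^b/(1-X^b)$, make all $b_{jk}$ positive. Let $B(X)$ be the product of all the denominators and of a power of $X$ that clears the negative exponents. Then $B\not\equiv0\pmod p$, so $A\equiv0$ if and only if $AB\equiv0$. Let $\kappa$ be a common denominator of the $\beta_j$. We now have $\kappa AB$ as a sum of polynomially many products of integers, monomials and binomials, with non-negative exponents written in binary.

For a monic $R\in\Z[X]$ of polynomial size and degree, repeated squaring computes $\kappa AB$ modulo $R$ and $\kappa p$. The remainder of $AB$ modulo $R$ has integer coefficients. Dividing the result by $\kappa$ therefore gives $AB$ modulo $R$ and $p$.

Let $J$ be the upper bound $T+\deg B$ on $\deg AB$, and let $\ell$ be least with $p^\ell\ge4J$. There are at least $p^\ell/(2\ell)$ monic irreducible polynomials of degree $\ell$ over $\mathbb{F}_p$. If $AB\not\equiv0$, at most $J/\ell\le p^\ell/(4\ell)$ of them divide it. So a uniformly random monic $R$ of degree $\ell$, with coefficients in $\{0,\dots,p-1\}$, leaves a non-zero remainder with probability at least $1/(4\ell)$. We try $8\ell$ independent choices and accept if all remainders vanish. Equal functions are always accepted, and unequal ones with probability at most $e^{-2}$.

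\subsubsection{Part 2}

Let $\mathsf{S}$ be the shift operator, $(\mathsf{S}W)(i)=W(i+1)$. A product of at most $d$ floors with denominators at most $n$ is a polynomial of degree at most $d$ on each class modulo some $m\le n^d$. So $W_0$ and $W_1$ are both annihilated by
\[
\prod_{m=1}^{n^d}(\mathsf{S}^m-1)^{d+1}.
\]
This is a linear recurrence with integer coefficients, whose first and last coefficients are $\pm1$. Its order is at most $(d+1)n^{2d}\le n^C$ for a suitable $C$.

Suppose that the two functions agree at $n^C$ consecutive integers. Then $W_0$ vanishes there, and running the recurrence in both directions shows that it vanishes everywhere. Hence $W_1$ takes integer values. It vanishes modulo $p$ on the same stretch, and the recurrence modulo $p$ shows that it does so everywhere.

\subsection{Proof of Theorem~\ref{th:prime}}

A pair $(N',P')$ holds at $i$ if and only if $u(g(i))=u'(g'(i))$, where $u'(y)=u(y)-P'$ and $g'(i)=g(i+N')$. The floor sum $g'$ has the same denominators as $g$, and these are at most the unary size of the expression. The second claim thus follows from Proposition~\ref{pr:compare}(2).

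For the first, compute $(N^*,P^*)$ as in Theorem~\ref{th:approx}. For each $j\le N_U$ that divides both numbers, test $(N^*/j,P^*/j)$ by Proposition~\ref{pr:compare}(1), repeated to bring the error below $1/(3N_U)$. Return the pair for the largest $j$ that is accepted.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item A polynomial time algorithm for the minimum period of an Ehrhart quasi-polynomial (2026). Preprint, arXiv:2612.08810.
\item Agrawal, M., \& Biswas, S. (2003). Primality and identity testing via Chinese remaindering. \emph{Journal of the ACM}, 50(4), 429--443.
\item Barrington, D. A. M., Beigel, R., \& Rudich, S. (1994). Representing Boolean functions as polynomials modulo composite numbers. \emph{Computational Complexity}, 4, 367--382.
\item Barvinok, A., \& Pommersheim, J. (1999). An algorithmic theory of lattice points in polyhedra. In \emph{New Perspectives in Algebraic Combinatorics}, 91--147. Cambridge University Press.
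\item Barvinok, A., \& Woods, K. (2003). Short rational generating functions for lattice point problems. \emph{Journal of the American Mathematical Society}, 16(4), 957--979.
\item Bettini, C., \& Mascetti, S. (2005). An efficient algorithm for minimizing time granularity periodical representations. In \emph{Proc.\ TIME 2005}.
\item Bettini, C., Mascetti, S., \& Wang, X. S. (2007). Supporting temporal reasoning by mapping calendar expressions to minimal periodic sets. \emph{Journal of Artificial Intelligence Research}, 28, 299--348. arXiv:1110.2213.
\item Dal Lago, U., Montanari, A., \& Puppis, G. (2003). Towards compact and tractable automaton-based representations of time granularities. In \emph{Proc.\ ICTCS 2003}.
\item De Loera, J. A., Hemmecke, R., K\"oppe, M., \& Weismantel, R. (2006). Integer polynomial optimization in fixed dimension. \emph{Mathematics of Operations Research}, 31(1), 147--153. arXiv:math/0410111.
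\item Fine, N. J., \& Wilf, H. S. (1965). Uniqueness theorems for periodic functions. \emph{Proceedings of the American Mathematical Society}, 16, 109--114.
\item Idziak, P. M., Kawa{\l}ek, P., \& Krzaczkowski, J. (2022). Complexity of modular circuits. In \emph{Proc.\ LICS 2022}. arXiv:2106.02947.
\item Impagliazzo, R., \& Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2), 367--375.
\item Impagliazzo, R., Paturi, R., \& Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4), 512--530.
\item Kushilevitz, E., \& Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing}, 22(6), 1331--1348.
\item Neri, C., \& Schneider, L. (2021). Euclidean affine functions and applications to calendar algorithms. arXiv:2102.06959.
\item Ning, P., Wang, X. S., \& Jajodia, S. (2002). An algebraic representation of calendars. \emph{Annals of Mathematics and Artificial Intelligence}, 36, 5--38.
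\item Shallit, J. (1994). Pierce expansions and rules for the determination of leap years. \emph{Fibonacci Quarterly}, 32(5), 416--423.
\item Stockmeyer, L. J., \& Meyer, A. R. (1973). Word problems requiring exponential time. In \emph{Proc.\ STOC 1973}, 1--9.
\item Sun, Z.-W. (2004). Arithmetic properties of periodic maps. \emph{Mathematical Research Letters}, 11, 187--196.
\item Woods, K. (2005). Computing the period of an Ehrhart quasi-polynomial. \emph{Electronic Journal of Combinatorics}, 12, R34.
\end{list}

\end{document}
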